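# Constrained Markov Decision Processes That Remain Feasible After Every History

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal policy of a Constrained Markov Decision Process (CMDP) meets its constraints from the initial distribution, but may violate them from states that it visits later. Imposing the constraints after every history gives the problem of planning with participation constraints. With one constraint, this problem has an exact polynomial-time algorithm for finite horizons, whereas the efficient algorithms known for the discounted infinite horizon are approximate. In this work, we solve the discounted problem exactly in polynomial time, even when the discount factor is given in binary. The algorithm solves an ordinary CMDP from each initial state and uses the dual solution with the largest multiplier as a certificate for all states. We also show that the problem is PSPACE-hard with two constraints and undecidable with three, and we derive consequences for stochastic games.

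## I. Introduction

Constrained Markov Decision Processes (CMDPs) describe a planner who maximizes an expected discounted reward while keeping other expected discounted utilities above given thresholds [1]. They add safety, resource or service requirements to Markov Decision Processes (MDPs) [2], and they can be solved by linear programming.

The guarantee that a CMDP provides is tied to its initial distribution. After a few transitions, the remainder of an optimal policy need not satisfy the constraint from the current state, and Bellman's principle fails [3]. This matters when the constraint represents a customer or an employee who leaves once their expected future utility is too low. The constraint must then hold after every history. Zhang, Cheng and Conitzer call this problem *planning with participation constraints* [4]. Its optimal policies depend on the history, and for an infinite horizon it has infinitely many constraints.

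For one constraint and a finite horizon, an approximation scheme was given in [4] and an exact polynomial-time algorithm in [5]. The latter was extended to finite-horizon turn-taking games in [6]. For the discounted infinite horizon, [5] obtains an $\epsilon$-optimal policy by truncating the horizon, at a cost that grows with $\log(1/\epsilon)$ and $1/(1-\gamma)$. To our knowledge, no exact polynomial-time algorithm was known for this case.

One could instead use the recursive methods of contract theory. There it is well known that the Lagrange weight of a constrained party rises when its constraint binds and otherwise stays fixed [7]–[9]. This yields a Bellman equation with a continuous state, but does not give a finite algorithm for general MDPs. With several constrained parties, one can iterate on sets of attainable payoffs [10], [11]. The polynomial guarantee in [11] holds for a fixed number of players and allows a small violation of the constraints.

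In this paper, we start from an observation of Tercan and Ozay [12]: the dual feasible set of a CMDP does not depend on the initial distribution, so one dual solution bounds the value from all initial distributions. They use this to assess a fixed policy under distribution shift. We treat each history as a new initial condition and use the observation to construct an optimal policy. We prove that with one constraint the discounted problem reduces to $O(n^2)$ linear programs of polynomial size, where $n$ is the number of states. The resulting policy switches at most $n$ times among stationary policies and is optimal from all feasible initial states at once. We then show that two constraints make the problem PSPACE-hard and that three make it undecidable.

## II. Preliminaries

This section defines the problem and recalls the duality facts that we need.

### A. CMDPs with Participation Constraints

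An instance is a tuple $(\mathcal S,\mathcal A,\mathcal P,r,\mathbf c,\tau,\gamma)$. The set $\mathcal S$ has $n$ states, each with a finite nonempty action set $\mathcal A(s)$, and $\mathcal P(s'|s,a)$ is the transition probability. The reward is $r(s,a)\in\mathbb Q$ and the utility vector is $\mathbf c(s,a)\in\mathbb Q^K$. The vector $\tau(s)\in\mathbb Q^K$ contains the *floors* of state $s$. Rewards and utilities share the discount factor $\gamma\in(0,1)$. All numbers are rational and written in binary, with total length $L$.

A policy $\pi$ maps each history $h=(s_0,a_0,\dots,s_t)$ to a distribution on $\mathcal A(s_t)$. For $u\in\{r,\mathbf c\}$, let

$$V_u^\pi(h)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^k u(S_{t+k},A_{t+k})\,\Big|\,h\Big].$$

**Definition 1.** A policy $\pi$ is *admissible from $s$* if $V_{\mathbf c}^\pi(h)\ge\tau(s_t)$ for every history $h=(s,a_0,\dots,s_t)$, $t\ge0$, that has positive probability under $\pi$.

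**Problem 1.** Compute $V^*(s)=\sup\{V_r^\pi(s):\pi\text{ is admissible from }s\}$, where $\sup\emptyset=-\infty$, and a policy that attains it.

Floors that we leave unspecified are set low enough to hold under every policy. A *sink* is an absorbing state with zero payoffs. An instance is *acyclic* if its only cycle is the loop at a sink. Finite-horizon problems become acyclic instances after the payoffs and floors at time $t$ are multiplied by $\gamma^{-t}$.

Until Section IV, we take $K=1$ and write $c$ for $\mathbf c$. We first apply the following deletions as long as possible:

- Delete each action that can lead to a deleted state, and each state with no action left.
- When no such deletion applies, compute the largest utility attainable from each state. Delete the states where it is below the floor.

The continuation of an admissible policy after a history of positive probability is admissible. Hence, by induction, no admissible policy uses anything that is deleted, and $V^*=-\infty$ on deleted states. The procedure solves at most $n+1$ MDPs. When it ends, a stationary utility-maximizing policy is admissible from every remaining state. We assume from now on that this has been done.

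### B. Linear Program (LP) Duality for Stopped CMDPs

Let $F\subseteq\mathcal S$ be a set of *frozen* states, each carrying a number $p_f$. The *stopped MDP* $\mathcal M_F$ agrees with the original MDP outside $F$. At $f\in F$, it pays reward $p_f$ and utility $\tau(f)$, and then ends.

The ordinary CMDP on $\mathcal M_F$ maximizes $\beta^\top V_r^\pi$ subject to the single constraint $\beta^\top V_c^\pi\ge\vartheta$, where $\beta$ is the initial distribution. Its dual LP is [1]

$$\begin{aligned}\min_{W,\ \lambda\ge0}\quad&\beta^\top W-\lambda\vartheta\\ \text{s.t.}\quad&W(s)\ge r(s,a)+\lambda c(s,a)+\gamma\textstyle\sum_{s'}\mathcal P(s'|s,a)W(s'),&&s\notin F,\ a\in\mathcal A(s),\\ &W(f)\ge p_f+\lambda\tau(f),&&f\in F.\end{aligned}\tag{D}$$

Since $\beta$ and $\vartheta$ occur only in the objective, the following holds.

**Theorem 1** (from [12]). If $(W,\lambda)$ solves (D) for one pair $(\beta_0,\vartheta_0)$, then the CMDP value for any pair $(\beta,\vartheta)$ is at most $\beta^\top W-\lambda\vartheta$.

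For fixed $\lambda$, the least feasible $W$ is the optimal value vector $W_F^\lambda$ of $\mathcal M_F$ with reward $r+\lambda c$. A stationary policy is *$\lambda$-optimal* if it attains $W_F^\lambda$ at every state. Equivalently, it uses only actions that attain the maximum in the Bellman equation [2]. In the MDP restricted to these actions, let $\sigma_\lambda^+$ and $\sigma_\lambda^-$ be deterministic stationary policies that maximize and minimize $V_c$, respectively, at all states.

## III. An Exact Algorithm for One Constraint

In this section, we solve Problem 1 for $K=1$ by freezing one state at a time. We first extend Theorem 1 to admissible policies and then show which state to freeze.

### A. Dual Bound for Admissible Policies

We say that $f\in F$ is *certified at* $\lambda_f\ge0$ if every policy of the original MDP that is admissible from $f$ satisfies

$$V_r^\pi(f)+\lambda_fV_c^\pi(f)\le p_f+\lambda_f\tau(f).\tag{1}$$

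**Theorem 2.** Suppose that each $f\in F$ is certified at some $\lambda_f$. Let $(W,\lambda)$ be feasible for (D), with $\lambda\le\lambda_f$ for all $f\in F$. Then, for every state $s$ and every policy of the original MDP that is admissible from $s$,

$$V_r^\pi(s)+\lambda V_c^\pi(s)\le W(s).$$

*Proof.* Let $U(s)$ be the supremum of the left side over admissible policies, which is finite. For $f\in F$, admissibility gives $(\lambda-\lambda_f)V_c^\pi(f)\le(\lambda-\lambda_f)\tau(f)$. Adding this to (1) yields $U(f)\le p_f+\lambda\tau(f)\le W(f)$.

For $s\notin F$, continuations of admissible policies are admissible, so

$$U(s)\le\max_a\Big[r(s,a)+\lambda c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)U(s')\Big].$$

Together with the constraints of (D), this shows that $m=\max_s(U(s)-W(s))^+$ satisfies $m\le\gamma m$. Hence $m=0$. ∎

Frozen states can therefore be treated as terminal, provided that the multipliers we use never increase. This suggests handling the largest multiplier first.

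### B. The Initial State with the Largest Multiplier

Call a stationary policy of $\mathcal M_F$ *safe* if its utility in $\mathcal M_F$ satisfies $V_c(s)\ge\tau(s)$ at all states. Suppose that a safe policy exists. For each $s\notin F$, the CMDP with $\beta=\delta_s$ and $\vartheta=\tau(s)$ is then feasible, so (D) has an optimal solution.

Let $\lambda_F(s)$ be the smallest optimal multiplier of this LP. It is the smallest minimizer over $\lambda\ge0$ of the convex function

$$d_s(\lambda)=W_F^\lambda(s)-\lambda\tau(s).$$

It is found by solving (D) and then minimizing $\lambda$ over the optimal face. Define

$$\Lambda_F=\max_{s\notin F}\lambda_F(s),$$

with $\Lambda_F=0$ if $F=\mathcal S$.

**Proposition 1.** Suppose that $\mathcal M_F$ has a safe policy.

(a) For $\lambda\ge0$, the policy $\sigma_\lambda^+$ is safe if and only if $\lambda\ge\Lambda_F$.

(b) For $\lambda>0$, the policy $\sigma_\lambda^-$ is safe if and only if $\lambda>\Lambda_F$.

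*Proof.* We claim that the right and left derivatives of $\lambda\mapsto W_F^\lambda(s)$ are $V_c^{\sigma_\lambda^+}(s)$ and $V_c^{\sigma_\lambda^-}(s)$.

Every $\lambda$-optimal policy $\sigma$ gives a supporting line of slope $V_c^\sigma(s)$, so this slope lies between the two derivatives. There are finitely many deterministic stationary policies, each is optimal on a closed and possibly empty interval of multipliers, and these intervals cover the real line. Thus one policy is optimal on $[\lambda,\lambda+\epsilon]$ for some $\epsilon>0$. It is $\lambda$-optimal and attains the right derivative. The left derivative is attained in the same way, which proves the claim.

By convexity, the right derivative of $d_s$ is nonnegative exactly when $\lambda\ge\lambda_F(s)$. At $\lambda>0$, its left derivative is nonnegative exactly when $\lambda>\lambda_F(s)$. The floors at frozen states always hold, so (a) and (b) follow. ∎

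The largest multiplier thus admits an optimal policy that is feasible from every initial state. Several states may share this multiplier, and the next result selects one that can be frozen.

**Proposition 2.** Suppose that $\mathcal M_F$ has a safe policy and that $\Lambda=\Lambda_F>0$. Then there are a safe $\Lambda$-optimal stationary policy $\pi$ and a state $f\notin F$ with $V_c^\pi(f)=\tau(f)$. The policy $\pi$ randomizes in at most one state.

*Proof.* Transform $\sigma_\Lambda^+$ into $\sigma_\Lambda^-$ by changing the action of one state at a time. All policies in this sequence are $\Lambda$-optimal. By Proposition 1, the first is safe and the last is not. Hence the sequence contains a safe policy $\sigma$ and an unsafe policy $\sigma'$ that differ at a single state $v$. Let

$$\theta=\max\{t\in[0,1]:(1-t)V_c^\sigma+tV_c^{\sigma'}\ge\tau\}.\tag{2}$$

Then $\theta<1$, and at $t=\theta$ equality holds at some $f\notin F$.

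Let $N$ and $N'$ be the expected discounted numbers of visits to $v$, starting from $v$, under $\sigma$ and $\sigma'$. Let $\pi$ agree with $\sigma$, except that at $v$ it plays $\sigma'(v)$ with probability

$$\frac{\theta N'}{(1-\theta)N+\theta N'}.$$

From $v$, this policy induces the mixture of the two occupation measures with weights $1-\theta$ and $\theta$. Therefore

$$V_u^\pi(s)=(1-\theta)V_u^\sigma(s)+\theta V_u^{\sigma'}(s),\qquad u\in\{r,c\},\tag{3}$$

holds at $s=v$. From any other state $s$, the three policies agree until they reach $v$. Their values at $s$ are thus the same affine function of their values at $v$, and (3) holds everywhere. So $\pi$ has all the stated properties. ∎

Equation (3) is a case of the line theorem of [13].

### C. The Algorithm

Start with $F_0=\emptyset$ and perform the following steps for $j=1,2,\dots$

1. Compute $\lambda_j=\Lambda_{F_{j-1}}$.
2. If $\lambda_j=0$, set $\pi_j=\sigma_0^+$ and $J=j$, and stop.
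3. Otherwise, obtain $(\pi_j,f_j)$ from Proposition 2. Let $p_{f_j}$ be the reward value of $\pi_j$ at $f_j$ in $\mathcal M_{F_{j-1}}$, and set $F_j=F_{j-1}\cup\{f_j\}$.

The output policy $\pi^*$ keeps a *mode*, which is initially $J$. If the mode is $j$ and the current state is $f_i$ with $i<j$, the mode changes to $i$. The policy then acts according to the stationary policy of its current mode.

**Theorem 3.** For $K=1$, the algorithm stops with $J\le n+1$. The policy $\pi^*$ is admissible and optimal from every state, and $V^*=W^0_{F_{J-1}}$. The algorithm solves $O(n^2)$ LPs and runs in time polynomial in $L$.

*Proof.* *The rounds are well defined.* The MDP $\mathcal M_\emptyset$ has a safe policy by Section II-A. Suppose that round $j$ freezes $f_j$. The terminal payoffs given to $f_j$ are its values under $\pi_j$. Hence the value vectors of $\pi_j$ also solve its evaluation equations in $\mathcal M_{F_j}$, and $\pi_j$ is safe there. Moreover,

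$$W^{\lambda_j}_{F_{j-1}}(f_j)=p_{f_j}+\lambda_j\tau(f_j).\tag{4}$$

So $W^{\lambda_j}_{F_{j-1}}$ solves the Bellman equation of $\mathcal M_{F_j}$, and $\pi_j$ remains $\lambda_j$-optimal. It follows that $\sigma^+_{\lambda_j}$ is safe in $\mathcal M_{F_j}$, and Proposition 1(a) gives

$$\lambda_{j+1}\le\lambda_j.\tag{5}$$

Each round but the last freezes a new state, so $J\le n+1$.

*Admissibility.* We show by induction on $j$ that the values of $\pi^*$ started in mode $j$ equal the values of $\pi_j$ in $\mathcal M_{F_{j-1}}$. In mode $j$, the policy follows $\pi_j$ until it reaches some $f_i$ with $i<j$. By the induction hypothesis, its values from that point are $(p_{f_i},\tau(f_i))$. These are the terminal payoffs of $\mathcal M_{F_{j-1}}$, which proves the claim. The mode is a function of the history and every $\pi_j$ is safe, so $\pi^*$ is admissible.

*Optimality.* We show by induction that $f_j$ is certified at $\lambda_j$. By (5), Theorem 2 applies to $F_{j-1}$ and the pair $(W^{\lambda_j}_{F_{j-1}},\lambda_j)$. By (4), its conclusion at $s=f_j$ is exactly (1).

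Applying Theorem 2 to $F_{J-1}$ with $\lambda=0$ now gives $V^*\le W^0_{F_{J-1}}$. Since $\pi_J$ is $0$-optimal, $\pi^*$ attains this bound.

*Running time.* A round solves $O(n)$ LPs and $O(n)$ linear systems. It remains to bound the length of the numbers $p_f$, which are the only numbers passed between rounds.

Utilities in $\mathcal M_F$ do not involve any $p_f$. Hence $\theta$ in (2) is determined by the input, the set $F_{j-1}$ and two deterministic policies. By (3),

$$p_{f_j}=\kappa_{j0}+\sum_{i<j}\kappa_{ji}\,p_{f_i},$$

where the coefficients are obtained from $\theta$ and from linear systems that contain only input data. By Cramer's rule, they have a common denominator $D_j$ whose length is bounded by a polynomial in $L$ that does not depend on $j$. By induction, $D_1\cdots D_j\,p_{f_j}$ is an integer.

Finally, $|p_{f_j}|\le\max|r|/(1-\gamma)$, since $p_{f_j}$ is the value of a policy in the original MDP. All the LPs therefore have polynomial size. ∎

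**Remark 1.** By (5), the multiplier of the current mode never decreases along a trajectory. This is the behavior known from [7]–[9]. The pairs $(p_f,\tau(f))$ correspond to the points at which floors cut the Pareto curves in [5], [6]. Those works compute such points backward in time, which requires an acyclic model. We compute them in decreasing order of their multipliers, as is done for Gittins indices in [14].

The LPs can be avoided in two important cases.

**Theorem 4.** For $K=1$, Problem 1 can be solved in strongly polynomial time if $\gamma$ is fixed or if the instance is acyclic.

*Proof.* In these cases, MDPs are solved in strongly polynomial time by policy iteration [15] or by backward induction. This covers every step except the computation of $\Lambda_F$, for which we use parametric search [16].

By Proposition 1, computing $\sigma_\lambda^\pm$ and testing their safety compares any given $\lambda$ with $\Lambda_F$. First test whether $\Lambda_F=0$. If not, simulate the MDP algorithm for the reward $r+\Lambda_Fc$, treating $\Lambda_F$ as an unknown. Each branching step tests the sign of an affine function of this unknown. If the function is not constant, we resolve the test by comparing its root with $\Lambda_F$.

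One of these roots equals $\Lambda_F$. Otherwise the run would be identical for all nearby multipliers, and $W_F^\lambda$ would be affine near $\Lambda_F$. Then $\sigma^+_{\Lambda_F}$ and $\sigma^-_{\Lambda_F}$ would have equal utilities, contrary to Proposition 1.

The number of arithmetic operations is thus polynomial in the numbers of states and actions. All numbers have polynomial length, by the proof of Theorem 3. ∎

## IV. Hardness with Several Constraints

In this section, we show that Theorem 3 does not extend to $K=2$ unless P = PSPACE, and that it cannot extend to $K=3$. We fix $\gamma=1/10$ and let $\varphi(x)=x^2+x$. Note that $\varphi'\ge1$ on $[0,\infty)$ and $\varphi'\le5$ on $[0,2]$.

Both reductions store a number $x$ in a triple of continuation values $(x,y,z)=(x,-\varphi(x),0)$. We measure departures from this form by the *defect*

$$\Delta=y+\varphi(x)+z.$$

Strict convexity prevents a policy from assigning different values of $x$ to different successors. A related use of convexity appears in [17]. Below, primes denote values at the next node, and bars denote their expectations given the current history.

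### A. Two Constraints

A *subset-sum game* has a target $B$ and $2k$ rounds, each offering two nonnegative integers. An adversary picks one of them in odd rounds, and a player picks in even rounds. The player wins if the picks sum to $B$. Deciding whether the player has a winning strategy is PSPACE-complete [18].

**Theorem 5.** For $K=2$, it is PSPACE-hard to distinguish $V^*(s)\ge0$ from $V^*(s)\le-\epsilon$, where $\epsilon>0$ is given in binary. This holds even for acyclic instances.

*Proof.* *Construction.* Let $M$ be $1+B$ plus the sum of all offered integers. Represent each round by a branching node with label $b=0$, followed by two alternative nodes whose labels $b$ are the offered integers divided by $M$. The planner chooses the branch in even rounds, and a fair coin chooses it in odd rounds. All paths end in a terminal node at depth $D=4k$.

The nodes are the states. The two constraints play roles $X$ and $Z$, which are exchanged at each step. At a nonterminal node of depth $t$, the floor of $Z$ is $0$. An action consists of a bit $e$, together with a branch where the planner has that choice. It pays

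$$c_X=e,\qquad c_Z=-\gamma(e+b),\qquad r=\gamma^{-t}g(e),$$

where $g(x)=\varphi(x+b)-\varphi(x)$ is affine. The terminal node pays $c_X=B/M$, $c_Z=0$ and $r=-\gamma^{-D}\varphi(B/M)$, and leads to a sink.

At a history of depth $t$, let $x$ and $z$ be the values of $X$ and $Z$, and let $y=\gamma^tV_r$. With $\xi\in[0,1]$ denoting the conditional mean of $e$,

$$x=\xi+\gamma\bar z',\qquad \bar x'=\xi+b+z/\gamma,\qquad \bar y'=y-g(\xi).\tag{6}$$

*If the player wins.* Follow a winning strategy, and choose $\xi$ to be the sum of the labels of the earlier nodes. Backward induction with (6) gives $(x,y,z)=(\xi,-\varphi(\xi),0)$ at every history. This policy is admissible and has reward $0$ at the root.

*If the player does not win.* Consider an admissible policy. Then $z,\bar z'\ge0$. All utilities are at most $1$, so $0\le\xi\le x\le2$. By (6),

$$\begin{aligned}\bar\Delta'-\operatorname{Var}(x')&=\bar y'+\varphi(\bar x')+\bar z'\\&\ge y+\varphi(\xi)+z/\gamma+\bar z'\\&\ge y+\varphi(x)+z/\gamma+(1-5\gamma)\bar z'\ \ge\ \Delta+z+\bar z'/2.\end{aligned}$$

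Suppose that the reward at the root is at least $-\epsilon$, where $\epsilon\le1$. The defect is then at least $x_0-\epsilon$ at the root, and it is $0$ at the terminal node. Summing over depths gives

$$x_0+\mathbb E\sum_{t<D}\big[z_t+z_{t+1}/2+\operatorname{Var}(x_{t+1}\mid h_t)\big]\le\epsilon.$$

By (6), $x_{t+1}-x_t-b_t$ is a martingale difference plus $z_t/\gamma-\gamma\,\mathbb E[z_{t+1}\mid h_t]$. Since $x_D=B/M$,

$$\mathbb E\Big|B/M-\sum_{t<D}b_t\Big|\le\sqrt\epsilon+10\epsilon\le11\sqrt\epsilon.$$

Every deterministic strategy misses the target with probability at least $2^{-k}$, and hence so does every randomized one. The left side is therefore at least $2^{-k}/M$. This is a contradiction for $\epsilon=(12\cdot2^kM)^{-2}$. ∎

In particular, the polynomial dependence on $\log(1/\epsilon)$ achieved in [5] is impossible for two constraints unless P = PSPACE.

### B. Three Constraints

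The previous construction rescales $y$ at each depth, so it needs new states at each step. A third constraint lets us pass $y$ between constraints as well, and the process can then run forever.

**Theorem 6.** For $K=3$, it is undecidable whether an admissible policy exists from a given state. Moreover, no algorithm approximates $V^*(s)$ with error less than $1/2$, even on instances where $V^*(s)\in\{0,1\}$.

*Proof.* We reduce from the halting problem for two-counter machines started with zero counters [19]. Each non-halting location has either one increment transition, or a zero-test transition and a decrement transition on the same counter. Exactly one transition is enabled at any time. We may assume that the initial location is non-halting.

*Step 1: A game with one number.* A position is a pair $(q,x)$, where $q$ is a node. Each nonterminal node has a factor $\alpha_q\in[1/3,3]$ and a set of moves, which are distributions over nodes. The player selects a move, a node $q'$ is drawn from it, and the position becomes $(q',\alpha_qx)$. Each terminal node has a target $x_q\in[0,1]$.

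A strategy *wins* if, after every history of positive probability, $x\in[0,1]$, and $x=x_q$ whenever $q$ is terminal. We encode counters $(i,j)$ by $x=2^{-i}3^{-j}$ and use the following nodes.

- For each nonempty $G\subseteq\{2,3\}$, there is a *checker* $C_G$ with factor $1$. From it, the player can move to a terminal node with target $1$. For each $p\in G$, the player can also move to a node with factor $p$ that returns to $C_G$.
- Each non-halting location is a node with factor $1$, from which the player can move to any of its transitions. The halting location is terminal, with target $0$.
- Each transition on the counter with prime $p$ is a node. Its factor is $1/p$ for an increment, $p$ for a decrement and $1$ for a zero test. Its only move leads to the next location with probability $1/10$, and to a checker otherwise. This checker is $C_{\{2,3\}\setminus\{p\}}$ for a zero test, and $C_{\{2,3\}}$ in the other cases.

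The game starts at the initial location with $x=1$, so $x$ is always positive. Each loop through a checker at least doubles $x$. Thus $(C_G,x)$ is winning exactly when $1/x$ is a possibly empty product of primes from $G$.

It follows that an enabled transition passes its check and that the first disabled transition fails it. Reaching the halting location loses. Hence the player wins if and only if the machine does not halt.

*Step 2: The CMDP.* The three constraints play roles $(X,Y,Z)$. For each node and each of the three cyclic assignments of roles, there is a *main* state. For nonterminal nodes, there is also an *auxiliary* state. Write $\alpha=\alpha_q$ and

$$g(x)=\varphi(\alpha x)/\alpha^2-\varphi(x)=(1/\alpha-1)x.$$

The states of a nonterminal node are as follows.

| State | Floor | Actions | Utilities of $(X,Y,Z)$ |
|---|---|---|---|
| Main | $0$ on $Z$ | a bit $e$ | $(e,\ g(e),\ -\gamma^2\alpha e)$ |
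| Auxiliary | $0$ on $X$ | a bit $\hat e$ and a move | $(2\gamma\hat e,\ -2\hat e/(\gamma\alpha^2),\ 0)$ |

The main state leads to the auxiliary state. That state leads to the main state of the drawn node, where the roles $(X,Y,Z)$ are taken by the former $(Z,X,Y)$. The main state of a terminal node pays $(x_q,-\varphi(x_q),0)$ and leads to a sink. The initial state is an extra copy of a main state of the initial location, with floors $(1,-2,0)$. All rewards are zero.

Consider a history that ends at a nonterminal main state, with values $(x,y,z)$. Let $\xi$ and $\zeta$ be the conditional means of $e$ and $\hat e$. Let $w$ be the conditional mean of the value of $X$ at the auxiliary state. The evaluation equations give

$$\begin{aligned}x&=\xi+\gamma w,& w&=2\gamma\zeta+\gamma\bar y',\\ y&=g(\xi)-2\zeta/\alpha^2+\gamma^2\bar z',\qquad& z&=-\gamma^2\alpha\xi+\gamma^2\bar x'.\end{aligned}\tag{7}$$

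*Step 3: A winning strategy gives an admissible policy.* At position $(q,x)$, use the winning move and draw independent bits with means $\xi=x$ and $\zeta=\varphi(\alpha x)/2$. Both means lie in $[0,1]$.

Assign the vector $(x,-\varphi(x),0)$ to the main state and the vector $(0,-\varphi(\alpha x)/(\gamma\alpha^2),\gamma\alpha x)$ to the auxiliary state. These vectors are bounded and satisfy the evaluation equations, so they are the values of the policy. They meet all floors.

*Step 4: An admissible policy gives a winning strategy.* Fix an admissible policy and consider only histories of positive probability. Then $w,z,\bar z'\ge0$. All utilities are at most $2$, so $w\le3$ and $0\le\xi\le x\le2$. From (7),

$$\bar x'=\alpha\xi+z/\gamma^2,\qquad \bar y'+\varphi(\alpha\xi)=\alpha^2\big(y+\varphi(\xi)\big)+w/\gamma-\alpha^2\gamma^2\bar z'.$$

We also have $\varphi(\bar x')\ge\varphi(\alpha\xi)+z/\gamma^2$ and $\varphi(\xi)\ge\varphi(x)-5\gamma w$. Since $\alpha^2\le9$,

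$$\begin{aligned}\bar\Delta'&\ge\alpha^2\big(y+\varphi(x)\big)+(1/\gamma-45\gamma)w+z/\gamma^2+(1-9\gamma^2)\bar z'+\operatorname{Var}(x')\\&\ge\alpha^2\Delta+w+z+\operatorname{Var}(x').\end{aligned}\tag{8}$$

Let $m(q)$ be the supremum of $\max(\Delta,0)$ over histories that end at a main state of $q$, with $m(q)=0$ if there are none. It is finite, and it vanishes at terminal nodes. By (8),

$$m(q)\le\alpha_q^{-2}\max_{\text{moves}}\mathbb E\,m(q').$$

For a checker, this gives $m(C_G)\le m(C_G)/4$, so $m(C_G)=0$. The largest value $m^*$ over locations then satisfies $m^*\le\frac9{10}m^*$, so $m^*=0$. The remaining nodes lead only to checkers and locations. Hence $\Delta\le0$ at every main state.

At the initial state, the floors give $x\ge1$, $y\ge-2$ and $z\ge0$. This forces $x=1$ and $\Delta=0$. Whenever $\Delta=0$ at a nonterminal node, (8) and $\Delta'\le0$ imply $w=z=\operatorname{Var}(x')=0$ and $\Delta'=0$. By (7), we then have $x=\xi\in[0,1]$ and $x'=\alpha x$ at every successor.

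Consider the set of positions $(q,x)$ that occur under the policy. It contains the initial position, all its positions have $x\in[0,1]$, and its terminal positions have $x=x_q$. Each of its other positions has a move whose outcomes all remain in the set. Choosing such moves is a winning strategy.

This proves the first claim. For the second, add a new initial state with two actions. One goes to the sink with reward $0$, and the other enters the construction with reward $1$. The optimal value is $0$ if the machine halts and $1$ otherwise. ∎

### C. Comparison of Results

Table I summarizes the results of Sections III and IV.

| Setting | Earlier result | This paper |
|---|---|---|
| $K=1$, finite horizon | Exact, polynomial time [5] | Strongly polynomial time |
| $K=1$, discounted | $\epsilon$-optimal policy [5] | Exact, polynomial time |
| $K=2$ | Approximation with relaxed constraints [11] | PSPACE-hard, even if acyclic |
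| Fixed $K\ge3$, discounted | Approximation with relaxed constraints [11] | Undecidable and not approximable |

*Table I. Complexity of planning with $K$ participation constraints. The results of [11] are stated for stochastic games.*

## V. Applications to Stochastic Games

A player who can deviate imposes a participation constraint, so our results transfer to games. We first consider commitment in a discounted two-player turn-taking game, where a leader receives $r$ and a follower receives $c$.

The leader commits to a policy that selects her own actions and recommends those of the follower. If the follower disobeys, she holds him to his zero-sum value $v(s)$. The policy is *obedient* if, whenever it recommends $a$ at a follower state $s$, the follower's conditional utility is at least

$$\ell(s,a)=\max_{a'\ne a}\Big[c(s,a')+\gamma\sum_{s'}\mathcal P(s'|s,a')v(s')\Big].$$

There is no condition if $a$ is the only action.

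**Problem 2.** Find an obedient policy that maximizes the leader's reward.

Such a policy is a Stackelberg extensive-form correlated equilibrium. The finite-horizon case is solved in [6].

**Proposition 3.** Problem 2 is polynomial-time equivalent to computing the values of zero-sum turn-taking discounted stochastic games. For fixed $\gamma$, it can be solved in strongly polynomial time.

*Proof.* Given $v$, let $\gamma'=(1+\gamma)/2$, so that $\gamma'^2\ge\gamma$. Split each step into two steps with discount factor $\gamma'$. Action $a$ at $s$ first leads, without payoff, to a new state $(s,a)$. This state pays $r(s,a)/\gamma'$ and $c(s,a)/\gamma'$. It then follows $\mathcal P(\cdot|s,a)$ with probability $\gamma/\gamma'^2$ and goes to a sink otherwise.

Values at the original states are unchanged. If $s$ belongs to the follower, give $(s,a)$ the floor $\ell(s,a)/\gamma'$. Obedience is now admissibility, and Theorem 3 applies. For fixed $\gamma$, the vector $v$ is computable in strongly polynomial time [20], and Theorem 4 applies.

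Conversely, let $r=-c$. Optimal zero-sum play is obedient and gives the follower $v$. Take any obedient policy, and let $m\ge0$ be the supremum of the follower's shortfall below $v$ over histories of positive probability.

Call $c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)v(s')$ the one-step value of $a$. After an action whose one-step value is at least $v(s)$, the shortfall is at most $\gamma m$. Any other action belongs to the follower and has $\ell(s,a)=v(s)$, so it has no shortfall. Hence $m\le\gamma m$, and the optimal value of Problem 2 is $-v$. ∎

Next, we consider more players. Questions about Nash equilibria of undiscounted stochastic games with many players are known to be undecidable [21]. Theorem 6 gives undecidability under discounting. It also covers extensive-form correlated equilibria, where a mediator privately recommends actions at each step and the set of equilibrium payoffs is convex.

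**Proposition 4.** For four-player stochastic games with observed actions and $\gamma=1/10$, it is undecidable whether some equilibrium gives the first player a payoff of at least $0$. This holds for Nash, subgame-perfect and extensive-form correlated equilibria.

*Proof.* Take an instance with $K=3$. The first player selects its actions, and the other three players receive its utilities. At each step, these three simultaneously choose whether to quit. If anyone quits at state $s$, the game ends with payoffs $(-1,\tau(s))$ in place of those of the step. The first player receives nothing otherwise.

In an equilibrium that gives the first player $0$, nobody quits on the path of play. The law of states and actions then defines a policy. If this policy violated a floor after a history of positive probability, the affected player would gain by quitting there. So it is admissible.

Conversely, let the first player follow an admissible policy. Let the others stay on the path of play and all quit off it. The first player gets her largest possible payoff, quitting on the path is unprofitable, and no unilateral deviation has any effect off the path. This is a subgame-perfect equilibrium, and hence an equilibrium of each type. ∎

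## VI. Illustrative Example

We trace the algorithm on three states with $\gamma=1/2$. At state $0$, the planner either pays, with $(r,c)=(-1,1)$, or does nothing, with $(r,c)=(0,0)$. The process then moves to state $1$ or $2$ with equal probability. Both states return to $0$ without payoff. The floors are $\tau(0)=0$, $\tau(1)=1/4$ and $\tau(2)=1/3$.

In the first round, states $1$ and $2$ both have multiplier $1$. Paying with probability $t$ gives each of them utility $2t/3$. Proposition 2 lowers $t$ to $1/2$ and freezes state $2$, with $p_2=-1/3$.

In the second round, the utility at state $1$ is $\frac47(t+\frac1{12})$. It reaches its floor at $t=17/48$, and state $1$ is frozen with $p_1=-1/4$. In the third round, the multiplier is $0$.

The optimal policy therefore pays nothing at first. It pays with probability $17/48$ once it has seen state $1$, and with probability $1/2$ forever once it has seen state $2$. Its value is $V^*(0)=-7/48$, whereas the best admissible stationary policy has value $-2/3$. The ordinary CMDP from state $0$ has value $0$, but its optimal policy violates a floor after one step.

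## VII. Conclusion

We studied CMDPs whose constraints must hold after every history. For one constraint, comparing dual solutions across initial states gives an order in which states can be frozen. This yields an exact polynomial-time algorithm for the discounted problem and an optimal policy with at most $n+1$ modes. It also shows that optimal correlated commitment in turn-taking discounted games is exactly as hard as solving their zero-sum counterparts. With two constraints the planning problem is PSPACE-hard, and with three it is undecidable.

Two cases are not settled here. We do not know whether the discounted problem with two constraints is decidable. Our algorithm also relies on a common discount factor, since otherwise the multiplier changes even when no floor binds.
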